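# On the exact scope and rate of the downcrossing theorem for adaptive allocation procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The downcrossing theorem of Baldi Antognini and Zagoraiou gives the almost sure convergence of the allocation proportions when every stratum is pushed towards its own target. We study procedures in which the direction of the push is decided by linear scores of the imbalances of all strata, as in minimization. We find necessary and sufficient conditions on the scores for every such procedure to converge, and a necessary and sufficient condition for the root-$n$ rate. Under the latter we prove a law of the iterated logarithm with explicit upper and lower constants, both attained. The rule may be discontinuous, non-monotone and history dependent, and the target may be estimated from the responses. The original theorem is the case in which the score matrix is the identity.

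**Keywords:** CARA procedures; downcrossing; law of the iterated logarithm; minimization methods; products of projections.

## 1. Introduction

Since Efron's biased coin [9], many sequential allocation procedures have followed one principle: a treatment that is ahead of its target should become less likely. Response-adaptive designs such as the doubly-adaptive biased coin [16] and the ERADE [18] apply it to an estimated target. The covariate-adaptive methods of Pocock and Simon [25], Atkinson [1] and Hu and Hu [19] decide which treatment is ahead by pooling the imbalances of several strata.

Using the downcrossings of Hill, Lane and Sudderth [15], Baldi Antognini and Zagoraiou [2] showed that this principle forces almost sure convergence without any continuity of the rule. Their most general result, Theorem 6.1, concerns Covariate-Adjusted Response-Adaptive (CARA) designs with categorical covariates. It requires a *vectorial downcrossing*: each stratum is pushed towards its target whatever the state of the others. Pooling destroys this property, since a stratum may be behind while its margins are ahead.

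Later work has taken two main routes. For response-adaptive designs, rates and limit laws are known for differentiable rules [16, 30] and for rules that track the estimated target closely [18, 29, 32]. For minimization with a balanced target, Markov chain methods show that the marginal imbalances are bounded in probability [17, 23, 31]. With unequal targets the stratum proportions may be shifted [11], and particular designs combining covariate balance with estimated targets are studied in [12, 33]. To our knowledge, neither the ways of pooling that preserve the downcrossing theorem nor the exact rate it implies have been determined.

In this paper we answer both questions for linear pooling, allowing several scores per stratum so that nonlinear rules are also covered. Section 2 fixes the notation. Section 3 characterizes convergence, and Section 4 gives the rates. Section 5 treats minimization and related designs, and Section 6 discusses the methods and their limits. The main proofs are in the Appendix.

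## 2. Notation

Patient $i$ belongs to stratum $Z_i\in\{1,\dots,d\}$, receives treatment $A$ ($\delta_i=1$) or $B$ ($\delta_i=0$), and has response $Y_i$. Let $\Im_n$ be the history after $n$ patients. We assume that $Z_{n+1}$ is independent of $\Im_n$, with $\Pr(Z_{n+1}=s)=p_s>0$, and write
$$q_n(s)=\Pr(\delta_{n+1}=1\mid \Im_n,Z_{n+1}=s).$$
After $n$ steps stratum $s$ contains $N_n(s)$ patients, $\widetilde N_n(s)$ of them on $A$, and $\pi_n(s)=\widetilde N_n(s)/N_n(s)$.

The current target $\hat t_n\in[0,1]^d$ is $\Im_n$-measurable, and $\hat t_n\to t\in(0,1)^d$ a.s. The target is *known* if $\hat t_n\equiv t$. We call $q_n(s)-\hat t_n(s)$ the *tilt* in stratum $s$. The estimated and true imbalances are
$$D_n(s)=\widetilde N_n(s)-N_n(s)\hat t_n(s),\qquad \Delta_n(s)=\widetilde N_n(s)-N_n(s)t_s .$$
We also need
$$M_n(s)=\sum_{i\le n}1_{\{Z_i=s\}}\{\delta_i-q_{i-1}(s)\},\qquad X_n(s)=M_n(s)+\sum_{i\le n}1_{\{Z_i=s\}}\{\hat t_{i-1}(s)-\hat t_n(s)\}.$$
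By the martingale strong law, $X_n=o(n)$ a.s. Finally, $a_n=(2n\log\log n)^{1/2}$, $|\cdot|$ is the Euclidean norm, and $e_k$ is a coordinate vector.

## 3. CARA designs with interacting strata

A *score matrix* is an $m\times d$ matrix $W$ whose $k$th row is attached to a stratum $s(k)$ and normalized by $W_{k,s(k)}=1$. Every stratum has at least one row. The *scores* are the entries of $\Lambda_n=WD_n$.

**Definition 3.1.** A procedure is a *$W$-design* if there are random tolerances $r_n\ge0$, with $r_n=o(n)$ a.s., such that for all $n$ and $s$
$$q_n(s)\le\hat t_n(s)\quad\text{if all the scores of stratum } s \text{ exceed } r_n,$$
$$q_n(s)\ge\hat t_n(s)\quad\text{if all the scores of stratum } s \text{ are below } -r_n .$$
It is *exact* if $r_n\equiv0$.

Put $w_k=We_{s(k)}$. Let $G$ be the $m\times m$ matrix with columns $w_k$, and $G_I$ its principal submatrix indexed by $I$. With one score per stratum, $G=W$. The projection
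$$Q_kz=z-z_kw_k\qquad(z\in\mathbb R^m)$$
describes how the scores change when stratum $s(k)$ is used to cancel score $k$. Let $\mathcal P$ be the set of finite products of the $Q_k$, including the identity. Consider the following conditions.

- **(C1)** No $P\in\mathcal P$ has an eigenvalue of modulus greater than one.
- **(C2)** For every $I$, if $z\in\operatorname{span}\{w_k:k\in I\}$ and $z_k=0$ for all $k\in I$, then $z=0$.
- **(C3)** $G_I$ is nonsingular whenever the strata $s(k)$, $k\in I$, are distinct.

**Theorem 3.1.**

(i) *$n^{-1}W\Delta_n\to0$ a.s. for every $W$-design if and only if* (C1) *and* (C2) *hold.*

(ii) *$\pi_n\to t$ a.s. for every $W$-design if and only if* (C1) *and* (C3) *hold.*

*In both parts the conditions remain necessary if only exact designs with a known target are considered.*

*Proof.* See Appendices A.1 and A.2. ∎

**Remark 3.1.** Theorem 6.1 of [2] is the sufficiency in (ii) for $W=\mathrm{Id}$. Its monotonicity and fixed point assumptions are not needed. The scalar theorems of [2] correspond to $d=1$, with $q_n$ averaged over any continuous covariates. Our sufficiency proof is pathwise and uses only that $\hat t_n$ has a limit. So in (ii), as in [2], consistency can be deduced afterwards from the fact that both treatments are sampled infinitely often.

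**Example 3.1.** In the minimization examples of [2], a vectorial downcrossing is inferred from the rule being componentwise decreasing and having the target as a fixed point. These two properties do not imply convergence to the target.

Take two equally likely strata, $t=(\frac12,\frac12)$, $W=\begin{pmatrix}1&2\\2&1\end{pmatrix}$, and apply Efron's coin with bias $b\in(\frac12,1)$ to the scores. The rule has both properties. In the cone $\{\Lambda(1)<0<\Lambda(2)\}$, however, $D_n$ is a random walk whose drift is a positive multiple of $(1,-1)$, an interior point of the cone. Hence $\pi_n\to(b,1-b)$ with positive probability.

## 4. Rates of convergence

The rate is governed by a further condition.

- **(C4)** For every sequence $k_1,k_2,\dots$, the matrices $Q_{k_1}\cdots Q_{k_j}W$ converge as $j\to\infty$.

**Theorem 4.1.**

(i) *Under* (C4) *there is a constant $C$, depending only on $W$, such that every path of every $W$-design satisfies*
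$$|\Lambda_n|\le C\Big(1+\max_{i\le n}|X_i|+\max_{i<n}r_i\Big).\tag{4.1}$$
*In particular, $W\Delta_n=O(a_n)$ a.s. if $r_n=O(a_n)$ and $\hat t_n-t=O(a_n/n)$.*

(ii) *$E|W\Delta_n|=O(\sqrt n)$ for every exact $W$-design with a known target if and only if* (C4) *holds.*

*Proof.* See Appendix A.3. ∎

To identify the constants we need the usual expansion of the estimator. Suppose that the law of $Y_i$ given $(\Im_{i-1},Z_i,\delta_i)$ depends only on $(Z_i,\delta_i)$. Suppose also that under each design, a.s. on $\{\pi_n\to t\}$,
$$\Delta_n-D_n=B_n+o(a_n),\qquad B_n=\sum_{i\le n}\xi(Z_i,\delta_i,Y_i).\tag{4.2}$$
Here $\xi$ has a finite moment of some order greater than two in every stratum and treatment. Its conditional mean $E(\xi\mid Z,\delta)$ is a centred function of $Z$ alone.

By Taylor's formula, (4.2) holds for differentiable functions of the stratum frequencies and of within-cell sample means with such moments. For a known target $\xi=0$.

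Let $\Sigma_0$ be the covariance matrix of $\xi$ when $\Pr(\delta=1\mid Z)=t_Z$, and let $\Sigma_1=\operatorname{diag}\{p_st_s(1-t_s)\}$. For $c\in\mathbb R^m$ define
$$\sigma_-^2(c)=c^\top W\Sigma_0W^\top c,\qquad \sigma_+^2(c)=\sigma_-^2(c)+\sup_{P\in\mathcal P}c^\top PW(\Sigma_0+\Sigma_1)W^\top P^\top c .$$

**Theorem 4.2.** *Assume* (C4) *and* (4.2). *For every $W$-design with $r_n=o(a_n)$ and every $c$, a.s. on $\{\pi_n\to t\}$,*
$$\sigma_-(c)\le\limsup_{n\to\infty}\frac{c^\top W\Delta_n}{\sqrt{2n\log\log n}}\le\sigma_+(c).\tag{4.3}$$
*Each bound is attained by an exact design that satisfies $\pi_n\to t$ a.s. and depends neither on $c$ nor on the unknown parameters. The lower bound is attained whenever, for large $n$, each stratum is tilted by at least $n^{-1/4}$ against the sign of one fixed score of that stratum.*

*Proof.* See Appendix A.4. ∎

If $W$ has rank $d$, the event $\{\pi_n\to t\}$ has probability one by (4.1).

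**Example 4.1.** Let $d=1$, $W=1$ and $\Sigma_0=\sigma_0^2$. Every response-adaptive rule with downcrossing $\hat t_n$ satisfies
$$\sigma_0\le\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;(\pi_n-t)\le\sqrt{t(1-t)+2\sigma_0^2}\qquad\text{a.s.}$$
These constants are the asymptotic standard deviations of the ERADE [18] and of the sequential maximum likelihood design (see [16]). They bound all downcrossing rules, including those with no limit law.

## 5. Minimization methods and related designs

We use two results on a finite family of matrices.

- **(BW)** If no product has an eigenvalue of modulus greater than one, the largest norm of a product of length $j$ grows subexponentially in $j$ (Berger and Wang [4]).
- **(VEB)** Suppose that $g_j-g_{j-1}\to0$ along every trajectory $g_j=A_jg_{j-1}$, with $A_j$ in the family. Then $\sum_j|g_j-g_{j-1}|\le C|g_0|$, with one constant for all trajectories (Vladimirov, Elsner and Beyn [28]).

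**Corollary 5.1.** *Let $m=d$, and let $W$ be obtained by normalizing the rows of a symmetric matrix $S$ with positive diagonal. If $S$ is positive semidefinite, then* (C1), (C2) *and* (C4) *hold, and* (C3) *holds exactly when $S$ is definite. If $S$ is not positive semidefinite, then* (C1) *fails.*

*Proof.* In the semidefinite case, identify the range of $W$ with $\mathbb R^d/\ker S$, equipped with the inner product given by $S$. Each $Q_k$ becomes an orthogonal projection. By Pythagoras' theorem, the steps of any trajectory of the adjoints are square summable, so (VEB) gives (C4). Then (4.1) and Theorem 3.1(i) give (C1) and (C2). The claim about (C3) is immediate.

Otherwise $W$ has a negative eigenvalue, so $d^{-1}\sum_kQ_k=\mathrm{Id}-W/d$ has an eigenvalue greater than one. Its powers are averages of products, and (BW) shows that (C1) fails. ∎

**Example 5.1.** Hu and Hu's score [19] is a weighted average of the overall, marginal and within-stratum imbalances. Its matrix is positive semidefinite, and it is definite if the stratum weight is positive. In that case $\pi_n\to t$ for every consistently estimated target and every coin that respects the sign of the score. With the ERADE coin, a combination proposed for study in [17, Section 5], the lower bound in (4.3) is attained.

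**Example 5.2.** For Pocock and Simon's variance method the matrix is semidefinite and singular. All designs based on this score bring the margins to their targets, but by Theorem 3.1(ii) some exact ones fail within the strata. Thus the known joint balance of the classical method [17] is not a consequence of downcrossing alone.

A single margin can also fluctuate more than under complete randomization. Take two binary factors, equal weights and the known target $1/2$. Order the strata as $11,12,21,22$, and let $c^\top W=(1,1,0,0)$. Then $c^\top Q_{11}W=(0,\frac12,-\frac12,0)$, so $\sigma_+^2(c)\ge(p_{12}+p_{21})/16$. This exceeds the value $(p_{11}+p_{12})/4$ for complete randomization when $p_{21}>4p_{11}+3p_{12}$.

**Example 5.3.** Consider Atkinson's design with a model matrix $F$ of full column rank, having an intercept and one row per stratum. Its tilts oppose the entries of $F(F^\top\operatorname{diag}(N_n/n)F)^{-1}F^\top D_n$. It is therefore a $W$-design for $S=F(F^\top\operatorname{diag}(p)F)^{-1}F^\top$, with $r_n=o(|\Lambda_n|)$.

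Taking maxima in (4.1) and absorbing the tolerance gives $\Lambda_n=O(a_n)$. The coin is continuous, so $q_n(s)\to\frac12$ and $\pi_n(s)\to\frac12$. Hence (4.3) holds a.s.

**Example 5.4.** Let $\Gamma$ be a nonnegative matrix with zero diagonal and spectral radius $\rho$. Require stratum $s$ to be pushed towards its own target only when $|D_n(s)|>\sum_r\Gamma_{sr}|D_n(r)|$. This allows nonlinear switching surfaces, and $\Gamma=0$ is the setting of [2]. The scores are $D(s)+\sum_r\pm\Gamma_{sr}D(r)$, with all choices of signs, so $W$ has rank $d$. All such designs converge to $t$ if and only if $\rho<1$.

Indeed, if $\rho<1$, choose $y>0$ and $\theta<1$ with $\Gamma y\le\theta y$. Replacing $g^\top=c^\top W$ by $c^\top Q_kW$ lowers $\sum_ry_r|g_r|$ by at least $(1-\theta)y_{s(k)}|g_{s(k)}|$. This gives (C4). If $\rho=1$, a Perron vector of $\Gamma$ violates (C2). If $\rho>1$, the average of the $d$ projections with all signs negative has the eigenvalue $1+(\rho-1)/d$, so (C1) fails.

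**Example 5.5.** Convergence does not imply the root-$n$ rate. Take three strata with scores $D(s)+D(s-1)$, indices modulo 3. The principal minors are $1$ or $2$, so (C3) holds. The projection $Q_s$ replaces $D(s)$ by $-D(s-1)$ and does not increase $\max_r|D(r)|$, so (C1) holds. But $Q_3Q_2Q_1$ has the eigenvalue $-1$, so (C4) fails.

## 6. Downcrossing and products of projections

Stochastic approximation with differential inclusions [3] and fluid limits [7] reduce convergence to a deterministic stability problem. Here that problem is solved in terms of the $Q_k$, and the resulting conditions are shown to be necessary for the random process.

Several ingredients come from elsewhere. For semidefinite scores, convergence alone also follows from a quadratic Lyapunov function, in the manner of Blackwell [5]. Products of coordinate projections arise in asynchronous iteration [6, 22], and Example 5.4 parallels the criterion of [6]. Condition (C2) is related to Ingleton's adequate matrices [20]. Inequality (4.1) is analogous to the Lipschitz property of the Skorokhod map, studied by duality in [8]. Identity (A.7) underlies the Brownian transformation of Jeulin and Yor [21].

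Our conditions concern all designs sharing a score matrix. The counterexamples need not be monotone or time homogeneous, and a particular coin may converge although the conditions fail. Likewise, (4.3) does not replace the sharper bounds of [17, 23, 31] for particular coins with a known target.

## Appendix

Below, $C$ and $\kappa$ denote positive constants that may change from line to line.

Let $u_i=q_{i-1}(Z_i)-\hat t_{i-1}(Z_i)$. By Definition 3.1 there is $k_i$, with $s(k_i)=Z_i$, such that
$$|\Lambda_{i-1}(k_i)|\le r_{i-1}\quad\text{or}\quad u_i\Lambda_{i-1}(k_i)\le0.\tag{A.1}$$
From the definitions,
$$D_n=X_n+\sum_{i\le n}u_ie_{Z_i},\qquad\Lambda_n=WX_n+\sum_{i\le n}u_iw_{k_i}.\tag{A.2}$$

### A.1. Proof of Theorem 3.1: sufficiency

**Lemma A.1.** *Let $G$ have unit diagonal and satisfy* (C1) *and* (C2). *Let $y:[0,1]\to\mathbb R^m$ be Lipschitz with $y(0)=0$, and put $z=Gy$. If $y_k'z_k\le0$ a.e. for all $k$, then $z\equiv0$.*

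*Proof.* We use induction on $m$. Principal submatrices inherit (C2). They also inherit (C1), because for $k\in I$ the action of $Q_k$ on the coordinates in $I$ is the corresponding projection for $G_I$.

Suppose that $G$ is reducible, so that $G_{kl}=0$ for $k\in I$ and $l\notin I$, for some nonempty proper $I$. Then $z_I=G_Iy_I\equiv0$ by induction, and (C2) gives $\sum_{k\in I}y_kw_k\equiv0$. Hence $z_{I^c}=G_{I^c}y_{I^c}$, which also vanishes by induction.

Now let $G$ be irreducible (this includes $m=1$), with range $E$.

*Step 1: a norm.* We argue as in [10]. The subspace $E_0=\{x\in E:\sup_{P\in\mathcal P}|Px|<\infty\}$ is invariant under the $Q_k$. If it were trivial, compactness would give a $J$ such that every unit vector of $E$ is at least doubled in norm by some product of length at most $J$. This contradicts (BW).

So $E_0$ contains an $x$ with some $x_k\ne0$, and hence contains $w_k=(x-Q_kx)/x_k$. It then contains $w_l$ whenever $G_{lk}\neq0$, and irreducibility gives $E_0=E$. Thus $V(x)=\sup_P|Px|$ is a norm on $E$ with $V(Q_kx)\le V(x)$.

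*Step 2.* We claim that if $x\in E$ and $x_I=0$, then $x$ minimizes $V$ on $x+\operatorname{span}\{w_k:k\in I\}$.

Shrinking $I$ without changing the span, assume that these $w_k$ are independent. The minimizers form a nonempty compact convex set, invariant under each $Q_k$ with $k\in I$. The average of these $Q_k$ therefore has a fixed point $x^*$ in this set. Then $\sum_{k\in I}x^*_kw_k=0$, so $x^*_I=0$. Applying (C2) to $x^*-x$ gives $x^*=x$.

*Step 3.* At almost every time, $z_k'=0$ for all $k$ in $I=\{k:z_k=0\}$, while $y_k'=-\beta_kz_k$ with $\beta_k\ge0$ for $k\notin I$. By Step 2, for small $h>0$,
$$V(z+hz')\le V\Big(z-h\sum_{k\notin I}\beta_kz_kw_k\Big)\le V(z).$$
The second inequality holds because the middle argument is a convex combination of $z$ and the $Q_kz$. So the Lipschitz function $V(z(\cdot))$ is nonincreasing, and $z\equiv0$. ∎

Fix a path on which $X_n=o(n)$ and $r_n=o(n)$. By the Arzelà–Ascoli theorem, any subsequence has a further subsequence along which
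$$n^{-1}\sum_{i\le n\tau}u_ie_{k_i}\to y(\tau)$$
uniformly on $[0,1]$, with $y$ Lipschitz. By (A.2), $\Lambda_{\lfloor n\tau\rfloor}/n\to z(\tau)=Gy(\tau)$ uniformly.

By (A.1), $y_k$ is nonincreasing on intervals where $z_k>0$ and nondecreasing on intervals where $z_k<0$. Lemma A.1 gives $z(1)=0$. Hence $\Lambda_n=o(n)$, and so $W\Delta_n=o(n)$.

Condition (C3) implies (C2), since keeping one index per stratum in $I$ does not change the span. It also implies that $W$ has rank $d$. Thus (C1) and (C3) give $\Delta_n=o(n)$, that is, $\pi_n\to t$.

### A.2. Proof of Theorem 3.1: necessity

To *steer score $k$* means to tilt stratum $s=s(k)$ by $-\frac12\min\{\hat t_i(s),1-\hat t_i(s)\}\operatorname{sgn}\Lambda_i(k)$, and to tilt no other stratum. This respects exactness.

**Lemma A.2.** *Suppose that score $k$ is steered between times $n$ and $n'$, with $\frac12\min\{\hat t_i(s),1-\hat t_i(s)\}\ge\varepsilon$ throughout. If $\varepsilon\{N_{n'}(s)-N_n(s)\}\ge|\Lambda_n(k)|$, then*
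$$|\Lambda_{n'}-Q_k\Lambda_n|\le C\omega,\qquad\omega=1+\max_{n\le i\le n'}|X_i-X_n|.$$

*Proof.* Since $Q_kw_k=0$, (A.2) gives $|Q_k\Lambda_{n'}-Q_k\Lambda_n|\le C\omega$. It remains to bound $\Lambda_{n'}(k)$, which we may take to be positive.

If the score was nonpositive at some time in $[n,n']$, then after the last such time all tilts but the first are nonpositive. Otherwise the tilts sum to at most $-|\Lambda_n(k)|$. In both cases (A.2) gives $\Lambda_{n'}(k)\le C\omega$. ∎

In the rest of this subsection the target is known, so $X=M$. Put $\varepsilon=\frac12\min_s\min(t_s,1-t_s)$.

**Failure of (C1).** Let $P$ be a product of length $J$, and let $g\neq0$ be a complex vector with $g^\top P=\lambda g^\top$ and $|\lambda|>1$. The range of $P-\mathrm{Id}$ lies in that of $W$, so $g^\top W\ne0$.

Fix $1<\theta<|\lambda|$ and put $n_j=\lceil\theta^j\rceil$. For large $j$, divide $(n_j,n_{j+1}]$ into $J+1$ nearly equal stages. Use no tilt in the first stage. In the others, steer the scores appearing in $P$, from right to left.

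Let $\nu_j$ be the end of the first stage, $z_j=\Lambda_{\nu_j}$, and $\omega_j=1+\max_{\nu_j\le i\le\nu_{j+1}}|M_i-M_{\nu_j}|$. If $\Lambda_n=o(n)$, then a.s. Lemma A.2 applies to all late stages. So one of the events
$$H_l=\{|z_{j+1}-Pz_j|\le C\omega_j\text{ for all }j\ge l\}$$
occurs. Since $z_j=O(\theta^j)$, on $H_l$ we have
$$|g^\top z_j|\le C\sum_{i\ge0}|\lambda|^{-i}\omega_{j+i},\qquad j\ge l .$$

By Doob's inequality, the right side has conditional mean at most $C_1\sqrt{n_j}$ given $\Im_{\nu_j}$. During the first stage, $g^\top\Lambda$ has centred, nondegenerate i.i.d. increments. The central limit theorem therefore gives
$$\Pr\big(|g^\top z_j|>2C_1\sqrt{n_j}\mid\Im_{n_j}\big)\ge\kappa.$$
By Markov's inequality, $\Pr(H_l\mid\Im_{n_j})\le1-\kappa/2$ for all large $j$. Lévy's zero–one law gives $\Pr(H_l)=0$. So almost surely $\Lambda_n/n\not\to0$.

**Failure of (C2) or (C3).** We may assume (C1). We use the following fact. If a martingale $R$ starts at zero and has bounded increments with conditional variances bounded below, then
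$$ER_n^+=ER_n^-\ge\kappa\sqrt n,\qquad\Pr(R_n<0)\ge\kappa.\tag{A.3}$$
This follows from $ER_n^2\ge\kappa n$, $ER_n^4\le Cn^2$ and Hölder's inequality.

If (C3) fails, there is a set $I$ with distinct strata and $G_I$ singular. If (C2) fails, passing to a basis gives such an $I$ for which the $w_k$, $k\in I$, are also independent. Take $I$ minimal, fix $k_0\in I$, and put $J=I\setminus\{k_0\}$. This set is nonempty because $G$ has unit diagonal.

Every principal submatrix $G_K$ of $G_J$ is nonsingular, by minimality. It has no negative eigenvalue, since otherwise the powers of $|K|^{-1}\sum_{k\in K}Q_k$ would grow exponentially, contradicting (BW). Thus all principal minors of $G_J$ are positive.

For such a matrix, every $x\neq0$ has a coordinate with $x_k(G_J^\top x)_k>0$ (Fiedler and Pták [13]). By compactness we can choose $k=k(x)\in J$ with $x_k(G_J^\top x)_k\ge\kappa|x|^2$.

Let $x_n=(\Lambda_n(k))_{k\in J}$, and define an exact design as follows:

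- tilt stratum $s(k)$ by $-\varepsilon\operatorname{sgn}\Lambda_n(k)$, where $k=k(x_n)$;
- tilt stratum $s_0=s(k_0)$ by $\eta\in(0,\varepsilon]$ if $\Lambda_n(k_0)<0$;
- use no other tilts.

For small $\eta$,
$$E\big(|x_{n+1}|^2-|x_n|^2\mid\Im_n\big)\le C-\kappa|x_n|,$$
and therefore $\sum_{i<n}E|x_i|\le Cn$.

Since $G_I$ is singular and $G_J$ is not, row $k_0$ of $G_I$ is a combination of the other rows, with coefficient vector $b$. By (A.2), $R_n=\Lambda_n(k_0)-b^\top x_n$ is a linear function of $M_n$. It either vanishes identically or satisfies (A.3), so $\Pr(R_n\le0)\ge\kappa$. Combining this with the bound on $\sum E|x_i|$, we obtain for a large constant $L$
$$\sum_{i<n}\Pr\{\Lambda_i(k_0)\le L\}\ge\kappa n .$$

From any such state, a run of $\lfloor L/t_{s_0}\rfloor+1$ patients of stratum $s_0$, all assigned to $B$, makes score $k_0$ negative. The probability of this run is bounded below. Hence, for large $n$,
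$$ED_n(s_0)=\eta p_{s_0}\sum_{i<n}\Pr\{\Lambda_i(k_0)<0\}\ge\kappa n .$$
Since $D_n/n$ is bounded, $\pi_n$ does not converge to $t$ a.s.

Finally, $E\Lambda_n=\sum_{k\in I}ED_n(s(k))\,w_k$. If these $w_k$ are independent, then $|E\Lambda_n|\ge\kappa n$, and the convergence in (i) fails as well. ∎

### A.3. Proof of Theorem 4.1

Let $\ell_k^\top$ be row $k$ of $W$. On the row space of $W$, define $T_kg=g-g(s(k))\ell_k$. Then $T_kW^\top c=W^\top Q_k^\top c$. So (C4) says that all trajectories of the $T_k$ converge.

**Part (i).** Let $\mathcal L(g)$ be the supremum of $\sum_j|g_{j-1}(s(k_j))|$ over all trajectories $g_j=T_{k_j}g_{j-1}$ starting at $g$. By (VEB), $\mathcal L(g)\le C|g|$. The function $\mathcal L$ is convex, and $\mathcal L(T_kg)+|g(s(k))|\le\mathcal L(g)$. Hence, for $0\le\alpha\le1$,
$$\mathcal L\big((1-\alpha)g+\alpha T_kg\big)+\alpha|g(s(k))|\le\mathcal L(g).\tag{A.4}$$

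If $|\Lambda_{i-1}(k_i)|>r_{i-1}+1$, put $\alpha_i=-u_i/\Lambda_{i-1}(k_i)$ and $\rho_i=0$. Otherwise put $\alpha_i=1$ and $\rho_i=u_i+\Lambda_{i-1}(k_i)$. By (A.1), $0\le\alpha_i\le1$ and $|\rho_i|\le r_{i-1}+2$. With $A_i=(1-\alpha_i)\mathrm{Id}+\alpha_iQ_{k_i}$, equation (A.2) reads
$$\Lambda_i=A_i\Lambda_{i-1}+\alpha_i\rho_iw_{k_i}+W(X_i-X_{i-1}).$$

Fix $n$ and $c$, and let $g_i^\top=c^\top A_n\cdots A_{i+1}W$. Iterating gives
$$c^\top\Lambda_n=\sum_{i\le n}g_i^\top(X_i-X_{i-1})+\sum_{i\le n}\alpha_i\rho_i\,g_i(Z_i).\tag{A.5}$$
Since $g_{i-1}=(1-\alpha_i)g_i+\alpha_iT_{k_i}g_i$, summing (A.4) yields
$$\sum_{i\le n}\alpha_i|g_i(Z_i)|\le C|c|,\qquad\sum_{i\le n}|g_i-g_{i-1}|\le C|c|.\tag{A.6}$$

Summation by parts in (A.5) proves (4.1). The last assertion of (i) follows from $M_n=O(a_n)$ and $\sum_{3\le i\le n}a_i/i=O(a_n)$.

**Part (ii).** Sufficiency follows from (4.1) and Doob's inequality.

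Suppose that (C4) fails. By (VEB), some trajectory of the $T_k$ has steps that do not tend to zero. Thus, for some $c$ and some deterministic sequence $k_1,k_2,\dots$, the numbers
$$b_j=c^\top Q_{k_1}\cdots Q_{k_{j-1}}w_{k_j}$$
satisfy $\sum b_j^2=\infty$. Deleting the null steps, assume that all $b_j\ne0$.

Fix $J$ and put $\beta^2=\sum_{j\le J}b_j^2$. Suppose that no tilts are used between some fixed time and a large time $n$. From time $n$, run stages $j=J,\dots,1$, of lengths $m_j=\lfloor nb_j^2/\beta^2\rfloor$. In stage $j$, tilt stratum $s(k_j)$ by $\varepsilon\operatorname{sgn}b_j$ whenever $b_j\Lambda(k_j)<0$, with $\varepsilon$ as in Appendix A.2, and use no other tilts. This design is exact. In what follows, the $O(\cdot)$ terms may depend on $J$, but $\kappa$ does not.

Within stage $j$, put $y_i=\operatorname{sgn}(b_j)\Lambda_i(k_j)$. Since $y<0$ when the last tilt is applied, the total tilt is at most
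$$|y_{\rm start}|+1+C\max_i|M_i-M_{\rm start}|.$$
By induction over the stages, $E|\Lambda|^2=O(n)$ at the start of each stage.

The process $y$ has drift $\mu=\varepsilon p_{s(k_j)}$ when negative, and no drift otherwise. Its martingale part $R$, started at zero with the stage, satisfies the hypotheses of (A.3). Considering the last time at which $y\ge0$, we have, for $i$ in the second half of the stage,
$$y_i^-\le\mu+\max_{l\le i}\{R_l-R_i-\mu(i-l)\}+\big(|y_{\rm start}|-R_i-\mu m_j/2\big)^+ .$$
Azuma's inequality and the second moment bound give $Ey_i^-=O(1)$.

Moreover, $y_{\rm end}\ge y_{\rm mid}+R_{\rm end}-R_{\rm mid}$. Applying (A.3) to the second half of the stage gives
$$Ey_{\rm end}\ge\kappa\sqrt{m_j}-O(1).$$

The vector $Q_{k_j}E\Lambda$ is constant during stage $j$, so
$$E\Lambda_{\rm end}=Q_{k_j}E\Lambda_{\rm start}+\operatorname{sgn}(b_j)\,Ey_{\rm end}\,w_{k_j}.$$
Also $E\Lambda_n=O(1)$. At the end $n'\le2n$ of the last stage we therefore have
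$$c^\top E\Lambda_{n'}\ge\kappa\sum_{j\le J}|b_j|\sqrt{m_j}-O(1)=\kappa\beta\sqrt n-O(1).$$
Repeating the construction with $J\to\infty$, at sufficiently separated times, gives $\limsup E|\Lambda_n|/\sqrt n=\infty$. ∎

### A.4. Proof of Theorem 4.2

We first record the upper half of Strassen's theorem [27], in a form that does not require the conditional covariances to converge.

**Lemma A.3.** *Let $L_n$ be a vector martingale with $L_0=0$. Suppose that its increments have conditional covariances $K_i$ and uniformly bounded conditional moments of some order $\gamma>2$. For a fixed matrix $\Sigma$, consider the event that*
$$\limsup_n\,n^{-1}\sum_{n\tau<i\le n\tau'}v^\top K_iv\le(\tau'-\tau)\,v^\top\Sigma v\qquad\text{for all } v \text{ and } 0\le\tau<\tau'\le1.$$
*Almost surely on this event, every subsequence of $L_{\lfloor n\cdot\rfloor}/a_n$ has a further subsequence converging uniformly on $[0,1]$ to some $\Sigma^{1/2}h$, where $h(0)=0$ and $\int_0^1|h'|^2\le1$.*

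*Proof.* Choose $\nu>0$ with $\gamma(\frac12-\nu)>1$. Truncate the $i$th increment at $i^{1/2-\nu}$ and recentre it. This changes $L_n$ by $o(\sqrt n)$ a.s. and does not increase the conditional covariances.

Freedman's inequality [14] states that a scalar martingale with increments bounded by $b$ reaches $x$, while its predictable variation is at most $v$, with probability at most $\exp\{-x^2/(2v+2bx)\}$. We apply it along $n=\lfloor\theta^j\rfloor$, for rational $\theta>1$, together with the Borel–Cantelli lemma.

First, the oscillation of $L$ over blocks of length $\eta n$ in $[0,n]$ is eventually at most $C\sqrt\eta\,a_n$. This gives asymptotic equicontinuity for all $n$.

Second, on the stated event, every step function $f$ with rational data satisfies
$$\limsup\,a_n^{-1}\sum_{i\le n}f(i/n)^\top(L_i-L_{i-1})\le\Big(\int_0^1f^\top\Sigma f\Big)^{1/2}.$$
Equicontinuity and $\theta\downarrow1$ extend this bound to all $n$. Every limit $l$ therefore satisfies $\int f^\top dl\le(\int f^\top\Sigma f)^{1/2}$, and the Riesz representation theorem completes the proof. ∎

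**The bounds.** Work on $\{\pi_n\to t\}$, where $n^{-1}\sum_{i<n}q_i\to t$. The martingales $M$ and $B$ are orthogonal, and the conditional covariance of the increments of $B$ is affine in $q_i$. For $M$, note that
$$q(1-q)\le t_s(1-t_s)+(1-2t_s)(q-t_s).$$
So Lemma A.3 applies to $(M,B)$ with $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_0)$.

With $\Sigma=0$, the lemma also gives $\sum_{i\le n}(1_{\{Z_i=s\}}-p_s)(\hat t_{i-1}(s)-t_s)=o(a_n)$. Hence (4.2) yields
$$X_n=M_n-B_n+\sum_{i\le n}B_i/i+o(a_n).$$

Take a subsequence along which the rescaled paths of $(M,B)$ tend to $(\Sigma_1^{1/2}h_1,\Sigma_0^{1/2}h_0)$. The terms with $i\le\eta n$ contribute $O(\sqrt\eta\,a_n)$ to the last sum. So $X_{\lfloor n\cdot\rfloor}/a_n\to x$ uniformly, where
$$x'(\tau)=\Sigma_1^{1/2}h_1'(\tau)-\Sigma_0^{1/2}\{h_0'(\tau)-h_0(\tau)/\tau\}.$$
Integrating $(|h_0|^2/\tau)'=|h_0'|^2-|h_0'-h_0/\tau|^2$ gives
$$\int_0^1|h_1'|^2+\int_0^1|h_0'-h_0/\tau|^2+|h_0(1)|^2=\int_0^1\big(|h_1'|^2+|h_0'|^2\big)\le1.\tag{A.7}$$
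By (A.5), (A.6) and summation by parts,
$$\frac{c^\top W\Delta_n}{a_n}=\int_0^1g_{\lceil n\tau\rceil}^\top x'(\tau)\,d\tau+c^\top W\Sigma_0^{1/2}h_0(1)+o(1).\tag{A.8}$$
Each $g_i$ is a convex combination of vectors $W^\top P^\top c$ with $P\in\mathcal P$. The Cauchy–Schwarz inequality and (A.7) now give the upper bound in (4.3).

For the lower bound, first let $\sigma_-(c)>0$. Stout's martingale law of the iterated logarithm [26], applied after the above truncation and localization, gives a subsequence with $c^\top WB_n/a_n\to\sigma_-(c)$. Any limit along it has $|h_0(1)|\ge1$. Then (A.7) forces $x'=0$, and (A.8) tends to $\sigma_-(c)$.

If $\sigma_-(c)=0$, use instead a subsequence along which the rescaled paths of $(M,B)$ tend to zero a.s. It exists by Doob's inequality.

**Attainment of the lower bound.** For a design of the stated kind, take $k_i$ to be the designated score of stratum $Z_i$. By (4.1), $\max_{i\le n}|\Lambda_i|=O(a_n)$. So $\alpha_i\ge\kappa n^{-1/4}/a_n$ for all $i\le n$, apart from a bounded number of initial indices.

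Then (A.6) gives $\sum_{i\le n}|g_i(Z_i)|=o(n)$. Summation by parts, using (A.6) and $N_i(s)=ip_s+o(i)$, turns this into $\sum_{i\le n}|g_i|=o(n)$. The $g_i$ are bounded, so the integral in (A.8) tends to zero. The upper limit is therefore $\sigma_-(c)$.

If the tilts have size exactly $n^{-1/4}$, reduced when necessary to keep $q_n(s)\in[0,1]$, then $q_n\to t$. Hence $\pi_n\to t$ a.s.

**Attainment of the upper bound.** Put $n_j=j^j$, and assign disjoint infinite arithmetic progressions of indices $j$ to the countably many products. At time $n_j$, if the product assigned to $j$ has length at most $j$, steer its scores from right to left, for $\lfloor n_j^{3/4}\rfloor$ patients each. Use no tilt at other times. This design is exact. It has $n^{-1}\sum_{i<n}|q_i-t|\to0$, so $\pi_n\to t$.

Fix $P$ and let $j$ run through its progression. Between steering periods $\Lambda-WX$ is constant, so (4.1) gives $\Lambda_{n_j}=WX_{n_j}+o(a_{n_j})$. By Lemma A.2 and equicontinuity, at the end $n_j'\sim n_j$ of the steering period,
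$$c^\top W\Delta_{n_j'}=g^\top X_{n_j}+f^\top B_{n_j}+o(a_{n_j}),\qquad g=W^\top P^\top c,\quad f=W^\top c.\tag{A.9}$$

Realize the design using i.i.d. uniform variables and potential responses. Use the same variables to run the design with $q_n\equiv t$. The increments of the difference between the two versions of $(M,B)$ have conditional variances at most $C|q_i-t|$. By Lemma A.3, this difference is $o(a_n)$.

The second version is a sum of i.i.d. vectors. By the strong invariance principle [24, 27], it equals $(\Sigma_1^{1/2}\beta_1(n),\Sigma_0^{1/2}\beta_0(n))+o(a_n)$ a.s., for independent standard Brownian motions $\beta_0,\beta_1$. Up to $o(a_{n_j})$, the right side of (A.9) is thus
$$\int_0^{n_j}g^\top\Sigma_1^{1/2}\,d\beta_1(v)+\int_0^{n_j}\big[\{\log(n_j/v)-1\}g+f\big]^\top\Sigma_0^{1/2}\,d\beta_0(v).$$

The range $v\le n_{j-1}$ contributes $O(a_{n_{j-1}}\log j)=o(a_{n_j})$. The remaining parts are independent centred normal variables. Since $\int_0^1(1+\log\tau)\,d\tau=0$ and $\int_0^1(1+\log\tau)^2d\tau=1$, their variances are $n_j\{\sigma_P^2+o(1)\}$, where
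$$\sigma_P^2=g^\top(\Sigma_0+\Sigma_1)g+\sigma_-^2(c).$$

If $\sigma_P>0$ and $0<\eta<1$, they exceed $(1-\eta)\sigma_Pa_{n_j}$ with probability $j^{-(1-\eta)^2+o(1)}$. This is not summable over an arithmetic progression. By the second Borel–Cantelli lemma, the upper limit in (4.3) is at least $\sigma_P$. If $\sigma_P=0$, the same follows from the lower bound. Taking the supremum over $P$ gives $\sigma_+(c)$. ∎
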